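# Robustness and Personalization with Few Local Samples: The Breakdown Point of Fed+ and of Convex Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Fed+ regularizes personalized models toward a global model, and it obtains robustness from regularizers that make the server compute a median. We determine how many corrupted parties this approach can withstand when each of $N$ parties fits a linear regression in dimension $d$ to $n<d$ samples. For every coercive convex regularizer and every honest dataset, any corrupted fraction above $\sqrt n/(\sqrt n+\sqrt d)$ can send the Fed+ solution to infinity. With Gaussian features, the geometric-median variant approaches this limit as $n$ and $Nn/d$ grow. We then allow any data-independent sum of nonnegative convex penalties, each involving at most $m\le d$ parties. For Gaussian features, $n\ge(\log_2 d)^2$ and a sufficiently large polynomial number of parties, the best breakdown point has order $\min\{1,\sqrt{n/d}+mn/d\}$. The improvement over Fed+ comes from a new regularizer built from nuclear norms over groups of parties.

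## 1 Introduction

Personalized federated learning is most useful when a party has too little data to train alone. Such a party takes from the federation the parts of its model that its own data leave undetermined. These are also the parts that it cannot check, so the federation must protect them from corrupted participants.

Kundu et al. (2020) introduced Fed+ to provide personalization and robustness through a single convex objective. A regularizer $\Psi$ penalizes the difference between each local model and the global model. Quadratic, $\ell_2$ and $\ell_1$ regularizers give FedAvg+, FedGeoMed+ and FedCoMed+. Their servers compute the mean, a smoothed geometric median and a smoothed coordinate-wise median, respectively. The authors analyze convergence for general convex $\Psi$ and support robustness by experiments, including a regression problem with 1000 parameters and 100 samples per party.

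A median withstands any corrupted minority of its inputs. In Fed+, however, the honest inputs themselves follow the median. We ask how much robustness survives this feedback, and how much a better regularizer could add. We measure robustness by the breakdown point, the largest corrupted fraction under which the solution remains bounded.

We obtain three results for least-squares losses with $n<d$ samples per party: (i) a ceiling of $\sqrt n/(\sqrt n+\sqrt d)$ for Fed+ with any coercive convex $\Psi$ and any data, which FedGeoMed+ attains asymptotically on Gaussian features; (ii) a ceiling of order $\sqrt{n/d}+mn/d$ on Gaussian features for all data-independent regularizers whose convex, nonnegative terms involve at most $m$ parties; and (iii) a construction that matches this order in large federations when $n\ge(\log_2 d)^2$. Under these conditions, coupling up to $\sqrt{d/n}$ parties at a time gains only a constant factor over Fed+. A constant breakdown point requires groups of order $d/n$, and such groups suffice.

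## 2 Related Work

Yin et al. (2018) and Pillutla et al. (2019) used the coordinate-wise and geometric medians to train a single global model. Lopuhaä and Rousseeuw (1991) showed that the geometric median has breakdown point $1/2$. Allouah et al. (2023) showed that heterogeneity lowers the worst-case breakdown point of distributed learning to at most $1/(2+B^2)$, where $B$ measures relative gradient dissimilarity. In our Gaussian setting $B^2$ has order $d/n$, so guarantees based on dissimilarity alone reach a fraction of order $n/d$.

The closest work on personalization is that of Duan and Wang (2023), who analyzed the unsmoothed FedGeoMed+ objective, and Tian et al. (2026). The former protect each party through local strong convexity of its own loss, which fails when $n<d$. The latter showed that a range of regularization schemes suffers a contamination error growing like $\sqrt d$, and they removed this factor by filtering gradients. We study when the error becomes unbounded, and how this depends on the number of parties that a penalty couples.

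For $n=1$, FedGeoMed+ is a generalized M-estimator of regression. Maronna et al. (1979) showed that the breakdown point of such estimators vanishes as the dimension grows, at rate $O(d^{-1/2})$ for Gaussian features. Theorems 1 and 2 extend this phenomenon to parties with many samples and to arbitrary convex regularizers. Our breakdown criterion is in the spirit of the one given by He et al. (1990) for $\ell_1$ regression. Our use of John's ellipsoid follows the classical computation of the 2-summing norm of a finite-dimensional space (Garling and Gordon, 1971). Klivans et al. (2018) and Diakonikolas et al. (2019) tolerate a constant corrupted fraction by inspecting the samples. Our ceilings therefore concern regularization and are not information-theoretic.

Argyriou et al. (2008) used the nuclear norm for multi-task learning. Chen et al. (2011) handled outlier tasks by splitting the model matrix into low-rank and column-sparse parts. Our construction instead adds nuclear norms over groups of several sizes. We are not aware of an earlier result relating the breakdown point to the size of these groups.

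## 3 Illustration of Breakdown in Fed+

Let $d=100$ and take 1000 honest parties. Each observes one coordinate of the model and finds it equal to zero, and each coordinate is observed by ten parties. The honest data are noiseless, and their pooled loss is perfectly conditioned. Now let $b$ corrupted parties report the model $\tau u$, where $u=(0.1,\dots,0.1)$ is a unit vector and $\tau$ is large.

Consider the penalty $\|\cdot\|_2$ of FedGeoMed+. Keeping the global model at zero costs $b\tau$. Suppose instead that it moves to $\tau u$. Each honest party can keep its observed coordinate at zero and copy the other 99 coordinates. Its loss is unchanged and its penalty is $\tau/10$, for a total of $100\tau$.

Thus 101 corrupted parties out of 1101 suffice to move the solution arbitrarily far. The median still lies among the honest models, but those models have moved with it. For FedCoMed+, the same comparison shows that 11 corrupted parties suffice.

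## 4 The Limits of Robust Regularization

### 4.1 Problem Formulation

Party $k$ holds features $X_k\in\mathbb R^{n\times d}$ and labels $y_k\in\mathbb R^n$, with loss

$$f_k(w)=\frac1{2n}\|X_kw-y_k\|^2 .$$

We assume $1\le n<d$ and put $\rho=n/d$. Let $P_k$ be the orthogonal projection onto the row space of $X_k$. We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$ for the nuclear and operator norms. For a matrix $\Theta$ and a set $A$, the matrix $\Theta_A$ is obtained by setting the columns outside $A$ to zero. The indicator vector of $A$ is $\mathbf 1_A$.

A *regularizer* is a convex function $R:\mathbb R^{d\times N}\to[0,\infty)$, applied to the deviations $\theta_k=w_k-\tilde w$ of the local models from the global model. It has *order $m$* if

$$R(\Theta)=\sum_{1\le |G|\le m}\Phi_G(\Theta_G)$$

for finite, nonnegative convex functions $\Phi_G$. No symmetry is assumed. Graph penalties such as the network lasso (Hallac et al., 2015) have order 2.

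Fed+ has order 1. Indeed, eliminating its auxiliary variables and multiplying its objective by $N$ gives

$$R(\Theta)=\sum_{k=1}^N\hat\Psi(\theta_k),\qquad \hat\Psi(\theta)=\min_z\Big[\Psi(z)+\frac\sigma2\|\theta-z\|^2\Big],\tag{1}$$

where $\sigma>0$. FedGeoMed+ is the case $\Psi=\sigma\delta\|\cdot\|$ with $\delta>0$.

Let $\mathcal B$ be a set of $b\ge1$ corrupted parties and $\mathcal H$ the set of $h=N-b\ge1$ honest parties. Put $\varepsilon=b/N$. The corrupted parties see the honest data and report arbitrary models $w_k$, $k\in\mathcal B$. With $W=(w_1,\dots,w_N)$, training solves

$$\min_{\tilde w,\,(w_k)_{k\in\mathcal H}}\ \sum_{k\in\mathcal H}f_k(w_k)+R(W-\tilde w\mathbf 1^\top).\tag{2}$$

Every outcome of (2) can also arise from data poisoning. At a minimizer, there is a subgradient $(v_1,\dots,v_N)$ of $R$ with $\sum_kv_k=0$ and $\nabla f_k(w_k)=-v_k$ on $\mathcal H$. Give each corrupted party $n$ copies of the sample $(v_k,\langle v_k,w_k\rangle+1)$. Then $\nabla f_k(w_k)=-v_k$ for all $k$, so the same point minimizes the ordinary objective over all $N$ models.

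We say that $R$ *withstands* $\mathcal B$ if there is a ball, independent of the reports, with two properties. It contains the honest models of every minimizer of (2), and for each choice of reports it contains the global model of at least one minimizer. The second requirement is phrased to allow penalties that ignore $\tilde w$.

**Assumption 1.** The honest feature matrices have independent standard Gaussian entries. The regularizer and the set $\mathcal B$ are fixed before the features are drawn.

Under Assumption 1, $R$ *tolerates* $b$ parties if, for each $\mathcal B$ with $1\le|\mathcal B|\le b$, with probability at least $1/2$ it withstands $\mathcal B$ for all labels. The *breakdown point* $\varepsilon^*(R)$ is the largest tolerated fraction $b/N$.

### 4.2 Breakdown of Fed+

Breakdown is governed by the recession function $r(\Theta)=\lim_{\tau\to\infty}R(\tau\Theta)/\tau\in[0,\infty]$.

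**Proposition 1.** *Fix $u\in\mathbb R^d$ and let all corrupted parties report $\tau u$. Suppose that, along some sequence $\tau\to\infty$, problem (2) has minimizers whose global and honest models stay bounded. Then $r(u\mathbf 1_{\mathcal B}^\top)<\infty$, and*

$$r(u\mathbf 1_{\mathcal B}^\top)\le r(Z_{\mathcal H})$$

*for every $Z=(z_1,\dots,z_N)$ with $X_k(u+z_k)=0$ for all $k\in\mathcal H$.*

Our first theorem makes no statistical assumption. It applies even if $\Psi$ is designed with knowledge of the honest data.

**Theorem 1.** *Let $\Psi:\mathbb R^d\to[0,\infty]$ be closed, proper, convex and coercive, and let $R$ be the Fed+ regularizer (1). Suppose that*

$$b>h\sqrt\rho,\qquad\text{equivalently}\qquad \varepsilon>\frac{\sqrt n}{\sqrt n+\sqrt d}.$$

*Then there is a vector $u$ such that, when the corrupted parties report $\tau u$, every choice of minimizers of (2) satisfies*

$$\|\tilde w\|+\max_{k\in\mathcal H}\|w_k\|\to\infty\qquad(\tau\to\infty).$$

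*If $\Psi$ is even and $b\le h$, then $\max_{k\in\mathcal H}\|w_k\|\to\infty$.*

The theorem covers FedAvg+, FedGeoMed+, FedCoMed+ and the layer-specific hybrids of these proposed by Kundu et al. Its proof uses only that $f_k$ is finite, convex, nonnegative and constant along $\ker X_k$. It therefore also applies to binary logistic regression.

FedGeoMed+ shows that the constant in Theorem 1 cannot be lowered.

**Theorem 2.** *For each $\xi\in(0,1/2)$ there is $C_\xi$ such that the following holds under Assumption 1. If*

$$h\ge C_\xi\,\frac dn\qquad\text{and}\qquad b\le(1-\xi)\sqrt{\frac n{n+1}}\;h\sqrt\rho,$$

*then, with probability at least $1-e^{-d}$, FedGeoMed+ withstands $\mathcal B$ for all labels and all $\sigma,\delta>0$.*

### 4.3 Regularizers of Higher Order

Since no other $\Psi$ improves the asymptotic threshold, we turn to penalties that involve several parties at once.

**Theorem 3.** *Under Assumption 1, no regularizer of order $m$ tolerates $b$ parties if*

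$$8\sqrt\rho+128\,m\rho\ \le\ \frac bN\ \le\ \frac14 .$$

In particular, pairwise penalties on any fixed weighted graph have breakdown point $O(\sqrt{n/d})$ once $N\ge8$.

### 4.4 A Regularizer that Attains the Limit

The construction is motivated by a rough calculation. Shifting the $\varepsilon m$ corrupted deviations in a group by one unit vector $u$ is a rank-one change, of nuclear norm $\sqrt{\varepsilon m}$. The honest deviations $P_ku$ point in different directions and have nuclear norm about $m\sqrt\rho$. The two quantities balance at $\varepsilon=m\rho$.

One group size is not enough for this argument. Very long corrupted columns make the nuclear norm insensitive to honest deviations within their span. We recover these directions by also penalizing smaller groups.

Let $m=2^L\le d$. Let $I$ range over the dyadic blocks of $[m]=\{1,\dots,m\}$, from the singletons to $[m]$ itself. Put $d_I=|I|$ for $I\ne[m]$ and $d_{[m]}=d$. For a constant $K\ge1$, define a norm on $\mathbb R^{d\times m}$ by

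$$\Phi(\Theta)=\sum_{i=1}^m\|\theta_i\|+\sum_Ic_I\|\Theta_I\|_*,\qquad c_I=K\sqrt{d_I/n}.$$

Averaging over a uniformly random injection $\pi:[m]\to[N]$ gives

$$R_m(\Theta)=\frac Nm\,\mathbb E_\pi\,\Phi(\theta_{\pi(1)},\dots,\theta_{\pi(m)}).\tag{3}$$

This is a data-independent norm of order $m$. Its first term is the unsmoothed FedGeoMed+ penalty.

**Theorem 4.** *For each $\xi\in(0,1/2)$ there are $K=K(\xi)$ and $C_\xi$ such that the following holds under Assumption 1. Suppose that $m=2^L\le d$, that $N\ge C_\xi m^2d\log^2d$, and that*

$$2\varepsilon+K\sqrt\varepsilon\,\Big(\frac L{\sqrt n}+\frac1{\sqrt{m\rho}}\Big)\le1-\xi.\tag{4}$$

*Then, with probability at least $1-e^{-d}$, for all labels, reports, $\alpha>0$ and $w^\circ\in\mathbb R^d$, every minimizer of (2) with $R=\alpha R_m$ satisfies*

$$\|\tilde w-w^\circ\|+\frac1N\sum_{k\in\mathcal H}\|w_k-w^\circ\|\le C_\xi\Big(\alpha+\frac{\nu^2}\alpha\Big),\qquad \nu^2=\frac2N\sum_{k\in\mathcal H}f_k(w^\circ).$$

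*In particular, $\alpha R_m$ withstands $\mathcal B$.*

If a common model $w^\circ$ fits the honest data with residual level $\nu>0$, the choice $\alpha=\nu$ gives error $O_\xi(\nu)$, with no dependence on the dimension. Combining Theorems 2–4 determines the best breakdown point at each order.

**Corollary 1.** *Suppose that Assumption 1 holds and $1\le m\le d$.*

*(a) Let $N\ge Cm^2d\log^2d$ for a sufficiently large absolute constant $C$, and let $(\log_2m)^2\le\max\{n,d/m\}$. Then, up to absolute constant factors,*

$$\sup_{R\text{ of order }m}\varepsilon^*(R)\ \asymp\ \min\Big\{1,\ \sqrt{\frac nd}+\frac{mn}d\Big\}.$$

*(b) For each $\xi\in(0,1/2)$ there is $C_\xi$ with the following property. If $n\ge C_\xi\log^2d$, if $m\ge C_\xi d/n$ is a power of two, and if $N\ge C_\xi m^2d\log^2d$, then $R_m$ with $K=K(\xi)$ tolerates every $b\le(1/2-\xi)N$.*

## 5 Conclusion

When parties have fewer samples than parameters, Fed+ does not inherit the breakdown point of its median. Its limit is $\sqrt n/(\sqrt n+\sqrt d)$, which FedGeoMed+ already attains asymptotically on Gaussian features. In large federations with such features and $n$ at least a large multiple of $\log^2d$, convex regularization can approach one half. To do so, it must couple on the order of $d/n$ parties at a time, which is the number needed to determine a model jointly.

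We have not optimized the number of parties in Theorem 4 or analyzed the cost of minimizing an objective containing (3). We also leave open whether the logarithmic condition in Corollary 1 is necessary. In particular, we do not know whether a convex regularizer can have a constant breakdown point when $n=1$.

## Appendix

The proofs follow the order of the statements. We use standard facts about a finite convex function $R$ and its recession function $r$ (Rockafellar, 1970, Theorems 8.5 and 13.3). The function $r$ is sublinear, $R(A+D)\le R(A)+r(D)$, and $r(A)$ is the supremum of $\langle S,A\rangle$ over the slopes $S$ of affine minorants of $R$. The last fact implies that, for any bounded family $D_\tau$,

$$\liminf_{\tau\to\infty}R(\tau A+D_\tau)/\tau\ge r(A).\tag{5}$$

### A.1 Proof of Proposition 1

Let $\varphi(\tau)$ be the infimum in (2) when the corrupted parties report $\tau u$. This function is finite, nonnegative and convex. Hence $\varphi(\tau)/\tau$ and $\varphi(\tau+1)-\varphi(\tau)$ have a common limit $\ell\in[0,\infty]$.

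Along the given sequence, the matrix of deviations is $\tau u\mathbf 1_{\mathcal B}^\top$ plus a bounded matrix. Since the losses are nonnegative, (5) gives

$$\ell\ge r(u\mathbf 1_{\mathcal B}^\top).\tag{6}$$

Adding $u$ to every local model and to the global model leaves the deviations unchanged. Along the same sequence, therefore,

$$\varphi(\tau+1)-\varphi(\tau)\le\sum_{k\in\mathcal H}\big[f_k(w_k+u)-f_k(w_k)\big].$$

The right side is bounded, so $\ell<\infty$.

Finally, take $\tilde w=\tau u$ and $w_k=\tau(u+z_k)$ for $k\in\mathcal H$. This gives $\varphi(\tau)\le\sum_{\mathcal H}f_k(0)+R(\tau Z_{\mathcal H})$, and hence $\ell\le r(Z_{\mathcal H})$. ∎

### A.2 Proof of Theorem 1

The envelope $\hat\Psi$ is finite, convex and coercive. Since $b\ge1$, problem (2) is coercive and has minimizers. Let $\psi$ be the recession function of $\hat\Psi$. It is positive away from zero, and $r(\Theta)=\sum_k\psi(\theta_k)$.

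If $\psi(u)=\infty$ for some $u$, Proposition 1 proves the first assertion with this $u$. Otherwise, $\max\{\psi(u),\psi(-u)\}$ is a norm.

John's theorem (John, 1948) gives a Euclidean norm $|\cdot|$ that dominates this norm. It also gives finitely many vectors $u_i$ on which both norms equal 1, and probabilities $p_i$ with

$$\sum_ip_i\,u_i\otimes u_i=\mathrm{Id}/d$$

in the corresponding inner product. After changing signs, we may assume $\psi(u_i)=1$.

Let $Q_k$ be the projection with kernel $\ker X_k$ that is orthogonal in this inner product. Its rank is at most $n$, so

$$\sum_ip_i|Q_ku_i|\le\Big(\sum_ip_i|Q_ku_i|^2\Big)^{1/2}=\sqrt{\operatorname{tr}(Q_k)/d}\le\sqrt\rho .$$

Thus some $u=u_i$ satisfies $\sum_{k\in\mathcal H}|Q_ku|\le h\sqrt\rho$. Put $z_k=-Q_ku$. Then $X_k(u+z_k)=0$, and

$$r(Z_{\mathcal H})\le\sum_{k\in\mathcal H}|Q_ku|\le h\sqrt\rho<b=r(u\mathbf 1_{\mathcal B}^\top).$$

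By Proposition 1, no sequence of minimizers with $\tau\to\infty$ stays bounded.

Now let $\Psi$ be even and $b\le h$, and keep the vector $u$ chosen above. Suppose that the honest models alone stay bounded along some sequence. The proof of Proposition 1 used boundedness of $\tilde w$ only to obtain (6). Pair each corrupted party with a different honest party $k$. By evenness and convexity,

$$\hat\Psi(\tau u-\tilde w)+\hat\Psi(w_k-\tilde w)\ge2\hat\Psi\big((\tau u-w_k)/2\big).$$

Summing over the $b$ pairs and applying (5) gives $\ell\ge b\psi(u)$, which is (6). The same contradiction follows. ∎

### A.3 Proof of Theorem 2

Consider the seminorm $q(u)=\sum_{k\in\mathcal H}\|P_ku\|$. For a fixed unit vector $u$, each summand has the law of the norm of the first $n$ coordinates of a uniform unit vector. Its mean is

$$\mu=\frac{\mathbb E\chi_n}{\mathbb E\chi_d}\ge\frac n{\sqrt{(n+1)d}},$$

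where we used $\mathbb E\chi_n\,\mathbb E\chi_{n+1}=n$ and $\mathbb E\chi_j\le\sqrt j$.

A 1-Lipschitz function on the unit sphere is sub-Gaussian about its mean with variance proxy $O(1/d)$ (Vershynin, 2018, Theorem 5.1.4). By independence, for an absolute $c>0$,

$$\Pr\big[\,|q(u)-h\mu|>\xi h\mu/4\,\big]\le2e^{-c\xi^2hn}.$$

Take a $(\xi/8)$-net of the sphere with at most $(24/\xi)^d$ points. If $hn\ge C_\xi d$, then with probability at least $1-e^{-d}$ we have $|q-h\mu|\le\xi h\mu/4$ on the net. By the triangle inequality, the maximum of $q$ on the sphere is at most $(1+\xi/4)h\mu/(1-\xi/8)\le2h\mu$. Its minimum therefore satisfies

$$q_{\min}\ge(1-\xi/2)h\mu>b .$$

Put $\alpha=\sigma\delta$, so that $\alpha\|\theta\|-\sigma\delta^2/2\le\hat\Psi(\theta)\le\alpha\|\theta\|$. Minimizers exist by coercivity. Compare one with the point at which the global and honest models are zero. This gives

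$$\sum_{k\in\mathcal H}\big[f_k(w_k)+\alpha\|\theta_k\|\big]\le C_0+\alpha b\|\tilde w\|,\tag{7}$$

where $C_0$ does not depend on the reports.

We have $\|\theta_k\|\ge\|P_k\tilde w\|-\|P_kw_k\|$. Moreover, $f_k(w)-\alpha\|P_kw\|$ is bounded below, because $f_k$ grows quadratically in $\|P_kw\|$. Hence (7) bounds $(q_{\min}-b)\|\tilde w\|$ independently of the reports. A second use of (7) bounds the honest deviations. ∎

### A.4 Proof of Theorem 3

Suppose that $R=\sum_G\Phi_G$ has order $m$ and tolerates $b$ parties. The hypothesis implies $m\rho\le1$.

Applying Proposition 1 to singletons gives $r(u\mathbf 1_{\{k\}}^\top)<\infty$ for all $u$ and $k$. By subadditivity, $r$ is finite everywhere. Thus $r(\Theta)=\sum_G\phi_G(\Theta_G)$, where the recession functions $\phi_G$ are finite, nonnegative and sublinear on matrices supported on $G$.

Draw Gaussian features for all $N$ parties and put $Z=-(P_1u,\dots,P_Nu)$. For fixed $u$ and $|\mathcal B|=b$, Proposition 1 gives $r(u\mathbf 1_{\mathcal B}^\top)\le r(Z_{\mathcal H})$ with probability at least $1/2$. The left side is deterministic, so it is at most $2\,\mathbb E\,r(Z_{\mathcal H})$.

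Now let $u$ be a uniform unit vector and $\mathcal B$ a uniform $b$-subset, independent of each other and of the features. Averaging yields

$$\sum_GF_G\le2\sum_GT_G,\qquad F_G=\mathbb E\,\phi_G(u\mathbf 1_{G\cap\mathcal B}^\top),\quad T_G=\mathbb E\,\phi_G(Z_{G\cap\mathcal H}).\tag{8}$$

We will prove an inequality in the opposite direction for each $G$.

**A rank-one decomposition.** Fix $G$, and put $g=|G|$. Define $a_j=\mathbb E\,\phi_G(u\mathbf 1_A^\top)$, where $A$ is an independent uniform $j$-subset of $G$. For $1\le j\le(g+1)/2$, let $s_A$ vanish outside $G$ and have entries

$$s_A(k)=\frac gj\quad(k\in A),\qquad s_A(k)=-\frac gj\cdot\frac{j-1}{g-j}\quad(k\in G\setminus A).$$

For $k,l\in G$, conditioning on $l\in A$ shows that $\mathbb E_A[s_A(k)\mathbf 1_A(l)]$ equals 1 if $k=l$ and 0 otherwise. Every matrix $M$ supported on $G$ therefore satisfies

$$M=\mathbb E_A\big[(Ms_A)\mathbf 1_A^\top\big].\tag{9}$$

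Also, $j-1\le g-j$ gives $\|s_A\|^2\le2g^2/j$.

Fix $\mathcal H$ and $A$, and take $M=Z_{G\cap\mathcal H}$. The expectation $\mathbb E\langle P_ku,P_lu\rangle$ equals $\rho$ for $k=l$ and $\rho^2$ otherwise. Hence

$$\mathbb E\|Ms_A\|^2\le(\rho+g\rho^2)\|s_A\|^2\le4\rho g^2/j .$$

The law of $Ms_A$ is rotation invariant, since rotating $u$ and all row spaces together preserves their joint law. It is therefore the law of $\|Ms_A\|$ times an independent uniform unit vector. Apply $\phi_G$ to (9), use convexity and homogeneity, and then average over $\mathcal H$. We obtain

$$T_G\le2g\sqrt{\rho/j}\;a_j\qquad\text{for }1\le j\le(g+1)/2.\tag{10}$$

**Averaging over the number of corrupted parties.** Let $J=|G\cap\mathcal B|$, so that $F_G=\mathbb E\,a_J$. We have $\mathbb EJ=\varepsilon g$ and $\mathbb E[J(J-1)]\le(\varepsilon g)^2$. Put $j_0=\lceil2\varepsilon g\rceil$. Since $\varepsilon\le1/4$, we have $j_0\le(g+1)/2$.

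Every nonnegative integer $j$ satisfies

$$\sqrt j\;\mathbf 1[j\le j_0]\ge\frac1{\sqrt{j_0}}\Big(j-\frac{j(j-1)}{j_0}\Big).$$

Consequently,

$$\mathbb E\big[\sqrt J\,\mathbf 1[J\le j_0]\big]\ge\frac{\varepsilon g}{2\sqrt{1+2\varepsilon m}}.$$

Together with (10), this gives

$$F_G\ge\gamma T_G,\qquad\gamma=\frac{\varepsilon}{4\sqrt{\rho(1+2\varepsilon m)}}.$$

The hypothesis implies $\varepsilon^2>64\rho+128\varepsilon m\rho$, which means $\gamma>2$. Thus (8) forces $\sum_GF_G=0$.

By continuity, $r(u\mathbf 1_{\mathcal B}^\top)=0$ for every $u$ and every $b$-subset $\mathcal B$. These matrices form a symmetric set that spans $\mathbb R^{d\times N}$, because $0<b<N$. Sublinearity gives $r\equiv0$, so $R$ is constant. Each honest model can then move freely along $\ker X_k\ne\{0\}$, contradicting tolerance. ∎

### A.5 Proof of Theorem 4

We first study one group, and then make the estimate uniform over the reports.

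Fix a set $J\subseteq[m]$ of corrupted positions. A *configuration* consists of a unit vector $u$ and subspaces $E_I\subseteq\mathbb R^d$, one for each dyadic block, such that:

- $\dim E_I\le|I|$;
- $E_I\subseteq E_{I'}$ whenever $I\subseteq I'$;
- $E_{\{i\}}=\{0\}$ for $i\notin J$.

Let $\Pi_I$ be the orthogonal projection onto $E_I^\perp$. Given feature matrices $(X_i)_{i\notin J}$, define

$$V=\min_{(\theta_i)_{i\notin J}}\Big\{\sum_{i\notin J}\Big[\|\theta_i\|+\frac K{\sqrt n}\|X_i(\theta_i-u)\|\Big]+\sum_Ic_I\|\Pi_I\Theta_{I\setminus J}\|_*\Big\}.\tag{11}$$

**Lemma 1.** *There is $K=K(\xi)$ such that, for every fixed $J$ and configuration, independent standard Gaussian features satisfy*

$$\mathbb E\min\{V,m\}\ge m-|J|-\xi m/4 .$$

*Proof.* Let $I^+$ be the parent of $I$. Put $D_I=\Pi_I-\Pi_{I^+}$ for $I\ne[m]$, and $D_{[m]}=\Pi_{[m]}$. Each $D_I$ is an orthogonal projection of rank at most $2d_I$, and $\Pi_ID_I=D_I$. For $i\notin J$, telescoping gives $\sum_{I\ni i}D_I=\mathrm{Id}$.

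For $i\notin J$, write

$$a_i=\frac{X_i^\top X_iu}{\|X_iu\|^2}=u+\frac{g_i}{\|X_iu\|}.$$

Since $X_iu$ is independent of $X_i(\mathrm{Id}-uu^\top)$, the vectors $g_i$ are independent with law $\mathcal N(0,\mathrm{Id}-uu^\top)$. Let $\Gamma$ have these columns, and zero columns on $J$.

A $p\times q$ standard Gaussian matrix has operator norm at most $\sqrt p+\sqrt q+x$, except with probability $e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). The map $D_I(\mathrm{Id}-uu^\top)$ is a contraction of rank at most $2d_I$, and $|I|\le d_I$. Hence, for $s>0$,

$$\|D_I\Gamma_I\|_{\rm op}\le(3+s)\sqrt{d_I}\tag{12}$$

except with probability $e^{-s^2|I|/2}$.

Call $i\notin J$ *good* if (12) holds for all $I\ni i$ and $\|X_iu\|\ge(3+s)\sqrt n/K$. The Chernoff bound gives $\Pr[\chi_n\le x\sqrt n]\le(x\sqrt e)^n\le2x$ for $0<x\le1/2$. Thus, for $K\ge2(3+s)$, the probability that $i$ is not good is at most

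$$\sum_{l\ge0}e^{-s^22^l/2}+\frac{2(3+s)}K .$$

Choose $s$ and then $K$, depending only on $\xi$, to make this at most $\xi/4$.

For any $\theta_i$, the identity $\langle a_i,u\rangle=1$ can be written as

$$1=\langle a_i,u-\theta_i\rangle+\langle u,\theta_i\rangle+\sum_{I\ni i}\Big\langle\frac{D_Ig_i}{\|X_iu\|},\,\Pi_I\theta_i\Big\rangle.\tag{13}$$

If $i$ is good, the first term is at most $(K/\sqrt n)\|X_i(\theta_i-u)\|$, and the second is at most $\|\theta_i\|$.

For each $I$, form the matrix whose columns are $D_Ig_i/\|X_iu\|$ for good $i\in I$, and zero elsewhere. Either this matrix is zero, or (12) holds and its operator norm is at most $c_I$. Sum (13) over the good positions and use the duality between the operator and nuclear norms. It follows that $V$ is at least the number of good positions. This number is at most $m$, and taking expectations proves the lemma. ∎

**Lemma 2.** *If $h\ge C_\xi m^2d\log^2d$, the following holds with probability at least $1-e^{-d}$, simultaneously for all $J$ and all configurations. The average of $V$ over all assignments of distinct honest parties to $[m]\setminus J$ is at least $m-|J|-\xi m/2$.*

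*Proof.* The case $J=[m]$ is trivial. For any other fixed $J$ and configuration, the average of $\min\{V,m\}$ is a U-statistic of order at most $m$ with values in $[0,m]$. By Hoeffding (1963, Section 5), it falls more than $\xi m/8$ below its mean with probability at most

$$\exp\big(-\lfloor h/m\rfloor\,\xi^2/32\big).\tag{14}$$

We extend this estimate by a net. Put $M=m+\sum_Ic_I|I|$, so that $M\le2Kd^3$. Taking $\theta_i=u$ in (11) shows that $V\le M$. Every minimizer in (11) therefore has $\|\theta_i\|\le M$.

It follows that changing each $\Pi_I$ by at most $\zeta$ in operator norm changes $V$ by at most $M^2\zeta$. Changing $u$ by at most $\zeta$ changes $V$ by at most $M\zeta$, as one sees by shifting all $\theta_i$ by the same vector. Both bounds hold for all features. With $\zeta=\xi/(16M^2)$, the total change is at most $\xi/8$.

Write $\Pi_I=\mathrm{Id}-Q_IQ_I^\top$, where $Q_I\in\mathbb R^{d\times|I|}$ and $\|Q_I\|_{\rm op}\le1$. The parameters $(u,(Q_I))$ lie in the unit ball of the norm $\max\{\|u\|,\max_I\|Q_I\|_{\rm op}\}$, in dimension $p=d+dm(L+1)$. By the volume bound, the parameters representing configurations contain a $(\zeta/2)$-net of size at most $(1+4/\zeta)^p$. This net approximates $u$ and every $\Pi_I$ within $\zeta$.

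Taken over all $J$, the logarithm of the number of net points is $O_\xi(md\log^2d)$. A union bound with (14) gives the stated probability. The total loss is at most $\xi m/4+\xi m/8+\xi/8\le\xi m/2$. ∎

We now prove the theorem. Condition (4) implies $h\ge N/2$, so we may work on the event of Lemma 2.

**The cost of moving the honest parties.** If $\Pi$ projects onto the orthogonal complement of the column space of $A$, then

$$\|[A,B]\|_*\ge\|A\|_*+\|\Pi B\|_*.\tag{15}$$

Indeed, take compact singular value decompositions $A=U_1\Sigma_1V_1^\top$ and $\Pi B=U_2\Sigma_2V_2^\top$. Since $U_1^\top U_2=0$, the matrix $[U_1V_1^\top,U_2V_2^\top]$ has operator norm at most 1. Its inner product with $[A,B]$ is the right side of (15).

Fix any $\Theta\in\mathbb R^{d\times N}$ and any unit vector $u$. In (3), condition on $J=\pi^{-1}(\mathcal B)$ and on the restriction of $\pi$ to $J$. The subspaces

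$$E_I=\operatorname{span}\{\theta_{\pi(i)}:i\in I\cap J\}$$

are then fixed and, together with $u$, form a configuration. The remaining positions are filled uniformly by distinct honest parties.

Apply (15) to each block, then Lemma 2, and finally average over the conditioning, using $\mathbb E|J|=\varepsilon m$. We obtain

$$R_m(\Theta)-R_m(\Theta_{\mathcal B})+\frac K{\sqrt n}\sum_{k\in\mathcal H}\|X_k(\theta_k-u)\|\ge N(1-\varepsilon-\xi/2)\|u\|.\tag{16}$$

By homogeneity and continuity, (16) holds for all $u\in\mathbb R^d$. Inequality (15) also gives

$$R_m(\Theta)-R_m(\Theta_{\mathcal B})\ge\sum_{k\in\mathcal H}\|\theta_k\|.\tag{17}$$

**The gain from following the corrupted parties.** We have $\|u\mathbf 1_A^\top\|_*=\sqrt{|A|}\,\|u\|$ and $\mathbb E\sqrt{|I\cap J|}\le\sqrt{\varepsilon|I|}$. Each of the $L$ levels below the root contributes $Km/\sqrt n$ to $\sum_Ic_I\sqrt{|I|}$, and the root contributes $K\sqrt{m/\rho}$. By (4),

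$$R_m(u\mathbf 1_{\mathcal B}^\top)\le N\Big[\varepsilon+K\sqrt\varepsilon\Big(\frac L{\sqrt n}+\frac1{\sqrt{m\rho}}\Big)\Big]\|u\|\le N(1-\varepsilon-\xi)\|u\|.\tag{18}$$

**The error bound.** After translating the models and labels, we may assume $w^\circ=0$. Minimizers exist because $b\ge1$ and $R_m$ is a norm. Let $\Theta$ be the deviations at a minimizer. Compare it with the point at which the global and honest models are zero. Since $W_{\mathcal B}=\Theta_{\mathcal B}+\tilde w\mathbf 1_{\mathcal B}^\top$,

$$\sum_{k\in\mathcal H}f_k(w_k)+\alpha\big[R_m(\Theta)-R_m(\Theta_{\mathcal B})\big]\le\sum_{k\in\mathcal H}f_k(0)+\alpha R_m(\tilde w\mathbf 1_{\mathcal B}^\top).\tag{19}$$

Apply (16) with $u=-\tilde w$, so that $\theta_k-u=w_k$. Note that

$$\frac{\alpha K}{\sqrt n}\|X_kw_k\|\le\alpha K\Big(\sqrt{2f_k(w_k)}+\sqrt{2f_k(0)}\Big)\le f_k(w_k)+f_k(0)+\alpha^2K^2 .$$

Together with (18) and (19), this gives

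$$\|\tilde w\|\le\frac2\xi\Big(\frac{\nu^2}\alpha+K^2\alpha\Big).$$

Finally, (17)–(19) give

$$\frac1N\sum_{k\in\mathcal H}\|\theta_k\|\le\frac{\nu^2}{2\alpha}+\|\tilde w\| .$$

The theorem follows from $w_k=\tilde w+\theta_k$. ∎

### A.6 Proof of Corollary 1

For the upper bound in (a), put $\varepsilon_0=8\sqrt\rho+128m\rho$. We may assume $N\ge8$. If $\varepsilon_0\le1/8$, Theorem 3 applies to $b=\lceil\varepsilon_0N\rceil\le N/4$ and gives $\varepsilon^*(R)<\varepsilon_0$. Otherwise $\varepsilon^*(R)\le1\le8\varepsilon_0$.

For the lower bound, Theorem 2 with $\xi=1/4$ shows that FedGeoMed+ tolerates every $b\le N\sqrt\rho/8$. Next, let $m'$ be the largest power of two not exceeding $m$. The hypothesis gives

$$\frac{\log_2m'}{\sqrt n}+\frac1{\sqrt{m'\rho}}\le3\max\{1,(m\rho)^{-1/2}\}.$$

By Theorem 4 with $\xi=1/4$, the regularizer $R_{m'}$ tolerates every $b\le cN\min\{1,m\rho\}$, for an absolute $c>0$. Both regularizers have order at most $m$. For large $C$, rounding these thresholds down to integers loses at most a factor of two. Taking the better regularizer proves (a).

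For (b), choose $C_\xi$ large enough that Theorem 4 applies to $N$ and that $K\big(L/\sqrt n+(m\rho)^{-1/2}\big)\le\xi$. Then (4) holds for every $\varepsilon\le1/2-\xi$. ∎
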